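# Off-Policy Learning by Dividing the Covariate Shift by Its Own Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted COP-TD (Gelada and Bellemare 2019) stabilizes off-policy temporal-difference (TD) learning by replaying transitions in proportion to a ratio of state distributions. We show that this can waste data: with exactly correct features, the variance of the result can exceed that of a lookup table by an unbounded factor. We then ask whether some priority, chosen without looking at the features, ensures that correct features never lose to the table. For the value of a given start distribution, exactly one priority does, up to scale. It is the discounted ratio divided by a value function, whose reward is that same ratio times the variance of the TD error. This priority is stable for all features and needs no Bellman completeness. We extend the result to weighted norms, with constants that no estimator can improve in the worst case over features. Finally, we give finite-sample bounds for online TD and for priorities selected from data. For the policy value, these bounds involve only the second moment of the ratio.

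## Introduction

Function approximation is meant to save data. An agent that knows a few features spanning its value function should need no more samples than an agent with a lookup table. In off-policy learning this expectation fails, since TD can diverge even with correct features (Baird 1995).

Reweighting the data removes the divergence (Sutton, Mahmood, and White 2016; Hallak and Mannor 2017). Gelada and Bellemare (2019) learn a discounted version of the covariate shift and use it as the priority of a replay memory. They remark that such priorities leave much of the memory unused, and they enlarge the memory to compensate. But many priorities are stable, and the ratio was not chosen for its statistical merits. Is there a priority under which correct features are never worse than a table?

We show that there is exactly one for each start distribution. With no discounting horizon ($\gamma=0$) it is the inverse-variance weight of the Gauss–Markov theorem, in line with the observation that importance weights do not help a correctly specified regression (Shimodaira 2000). As $\gamma\to1$ it becomes the covariate shift. In between it depends on both the past and the future of a state.

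The closest results are the following. Van der Laan and Kallus (2025, 2026) analyze ratio-weighted fitted evaluation without Bellman completeness, with bounds that scale with the largest ratio. Amortila et al. (2026) identify the coefficient that governs unweighted least-squares TD. It reduces to standard coverage under completeness, but can be infinite otherwise. Min et al. (2021) use inverse-variance weights in linear MDPs, where completeness holds.

Two other approaches change the estimator itself. Doubly robust estimators match the table on one scalar by adding a correction term (Kallus and Uehara 2022). Optimal instruments (Ueno et al. 2011) are at least as efficient as any priority for a fixed feature map, but they require the expected next value of every feature. We keep the TD update and change one number per state.

## Background

Consider a finite MDP with $n$ states, discount $\gamma\in[0,1)$, target policy $\pi$, and a behavior policy $\mu$ that covers $\pi$. Write $L:=I-\gamma P_\pi$, so that $V^\pi=L^{-1}r_\pi$ and $L^{-1}\ge I$ entrywise. Products, quotients and inequalities of vectors are entrywise. We write $D_x$ for the diagonal matrix of $x$, $\mathbf 1$ for the vector of ones, and $\|f\|_x^2:=\sum_s x(s)f(s)^2$.

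The data are $N$ independent transitions $(s,a,r,s')$ with $s\sim d_\mu>0$ and $a\sim\mu(\cdot\,|\,s)$. Rewards have finite variance and may depend on $s'$. Let
$$\rho:=\frac{\pi(a|s)}{\mu(a|s)},\qquad \delta:=r+\gamma V^\pi(s')-V^\pi(s),\qquad \sigma^2(s):=\mathbb E[\rho^2\delta^2\,|\,s].$$
Then $\mathbb E[\rho\delta\,|\,s]=0$, and we assume $\sigma>0$. Our upper bounds do not use stationarity of $d_\mu$. They apply to action values by treating state-action pairs as states, with $\rho=1$.

### The Variance of Reweighted TD

Let $\Phi\in\mathbb R^{n\times k}$ have rank $k$ and rows $\phi(s)^\top$. The features are *correct* if $V^\pi=\Phi\theta^*$ for some $\theta^*$. Given a *priority* $c>0$, reweighted TD is
$$\theta\leftarrow\theta+\alpha\,c(s)\rho\,\big[r+\gamma\phi(s')^\top\theta-\phi(s)^\top\theta\big]\phi(s).\tag{1}$$
Let $\hat V=\Phi\hat\theta$ be the point at which these updates sum to zero over the data. Sampling in proportion to $c$, instead of multiplying by it, gives the same point. Define
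$$A:=\Phi^\top D_{cd_\mu}L\Phi,\qquad \Gamma:=\Phi^\top D_{c^2\sigma^2d_\mu}\Phi,\qquad \Omega_{c,\Phi}:=\Phi A^{-1}\Gamma A^{-\top}\Phi^\top.\tag{2}$$
The following is standard.

**Proposition 1.** *If the features are correct and $A$ is invertible, then $\sqrt N(\hat V-V^\pi)$ converges in law to $\mathcal N(0,\Omega_{c,\Phi})$. The same holds if $c$ is replaced by any consistent estimate, even one computed from the same data.*

For the table, $\Phi=I$, the priority cancels and the covariance is
$$\Omega:=L^{-1}D_{\sigma^2/d_\mu}L^{-\top}.$$
Formula (2) depends on the rewards only through $\sigma$. Moreover, every $\Phi$ is correct for some rewards with the same $\sigma$: replace $r$ by $\delta$. We may therefore fix $\sigma$ and let $\Phi$ vary freely.

It helps to write (2) in terms of the form $\mathcal B(f,g):=f^\top D_{cd_\mu}Lg$. For $x\in\mathbb R^n$, let $f_x:=\Phi A^{-\top}\Phi^\top x$. Then
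$$\mathcal B(f_x,g)=x^\top g\ \text{ for all } g\in\operatorname{span}\Phi,\qquad x^\top\Omega_{c,\Phi}\,x=\|\sigma cf_x\|_{d_\mu}^2,\tag{3}$$
and the first property determines $f_x$ within the span.

## The Cost of the Covariate Shift

Discounted COP-TD with parameter $\hat\gamma$ learns the priority $\hat d_\pi/d_\mu$, where $\hat d_\pi$ is the distribution satisfying $\hat d_\pi=(1-\hat\gamma)d_\mu+\hat\gamma P_\pi^\top\hat d_\pi$. Even when learned exactly, this priority has two statistical drawbacks.

**Correct features can do unbounded harm.**

**Proposition 2.** *Fix $\gamma\in[0,1)$ and $\hat\gamma\in(0,1]$. There are three-state problems, indexed by $\varepsilon\to0$, in which the table estimates $d_\mu^\top V^\pi$ and $V^\pi(1)-V^\pi(2)$ with asymptotic variance $O(1)$. Under the priority $\hat d_\pi/d_\mu$, one correct feature makes the first variance at least of order $1/\varepsilon$. That feature together with a constant does the same to the second.*

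**Correct features can fail to help.** Suppose that $\hat\gamma=\gamma$, $A$ is invertible, and the span contains $\mathbf 1$. For $x=(1-\gamma)d_\mu$, equation (3) is solved by $f_x=\mathbf 1$. The variance of $x^\top\hat V$ is then exactly that of the table, whatever the other features are.

## A Priority That Never Loses to the Table

Call $\xi\ge0$ an *interest* if $L^{-\top}\xi>0$. Every positive vector qualifies. For a start distribution $d_0$ and $\xi=(1-\gamma)d_0$, the number $\xi^\top V^\pi$ is the normalized value of the policy.

**Definition 1.** *For an interest $\xi$, let*
$$w:=\frac{L^{-\top}\xi}{d_\mu},\qquad y:=L^{-1}(\sigma^2w),\qquad c_\xi:=\frac wy.\tag{4}$$

For $\xi=(1-\gamma)d_\mu$, the numerator $w$ is the discounted COP-TD ratio with $\hat\gamma=\gamma$. The denominator $y$ is the value of $\pi$ under the reward $\sigma^2w$, so it is one more TD prediction. Since $y=\Omega\xi$, the variance of the table is
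$$v_\xi:=\xi^\top\Omega\xi=\xi^\top y=\|\sigma w\|^2_{d_\mu}.$$

We always have $c_\xi\le1/\sigma^2$, however large the ratio is, with equality when $\gamma=0$. Now let $\gamma\to1$ with $\xi=(1-\gamma)d_\mu$, with $\sigma$ fixed and $P_\pi$ irreducible. Then $(1-\gamma)y$ tends to a constant, and $c_\xi$ becomes proportional to the undiscounted ratio $d_\pi/d_\mu$.

Our analysis rests on an identity. For $f\in\mathbb R^n$ put $h:=f/y$ and define
$$F(s,s'):=\gamma\,d_\mu(s)w(s)P_\pi(s'|s)\,y(s'),\qquad \mathcal E(f):=\|f\|^2_{\xi/y}+\sum_{s,s'}F(s,s')\big(h(s)-h(s')\big)^2 .$$

**Lemma 1.** *For $c=c_\xi$ and all $f,g\in\mathbb R^n$:*

*(i) $2\mathcal B(f,f)=\|\sigma cf\|^2_{d_\mu}+\mathcal E(f)$.*

*(ii) $\mathcal B(f,g)^2\le\mathcal E(f)\,\|g\|^2_{cd_\mu}$.*

*(iii) $\mathcal B(y,g)=\xi^\top g$ and $\mathcal E(f-y)=\mathcal E(f)-2\xi^\top f+v_\xi$.*

Scaling by the quotient of a left and a right positive vector is classical for M-matrices (Berman and Plemmons 1994). Part (i) is an explicit instance of the diagonal bounded real lemma for positive systems (Tanaka and Langbort 2011; Rantzer 2016). Its use here is that the first term on the right is exactly the variance in (3).

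**Theorem 1.** *Let $c=c_\xi$. For every feature matrix $\Phi$:*

*(a) $A+A^\top$ is positive definite, and the Bellman operator followed by projection in $\|\cdot\|_{cd_\mu}$ is a contraction in that norm.*

*(b) $\xi^\top\Omega_{c,\Phi}\,\xi\le v_\xi$, with equality if and only if $y\in\operatorname{span}\Phi$.*

*(c) If $\xi>0$, then $\Omega_{c,\Phi}\preceq D_{y/\xi}$.*

Correct features therefore never increase the variance of the policy value, and they strictly decrease it unless they span $y$. No other priority has this property.

**Theorem 2.** *Let $\xi$ be an interest and $c>0$. If $\xi^\top\Omega_{c,\Phi}\,\xi\le v_\xi$ for every one-column $\Phi$ with $A\neq0$, then $c$ is a multiple of $c_\xi$.*

This is informative even on-policy. If $\mu=\pi$ and $\xi\propto d_\pi$, the right weight is $1/(L^{-1}\sigma^2)$, the inverse of the discounted future variance. In general, neither uniform weights nor the inverse local variance $1/\sigma^2$ will do.

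With $\sigma=c=\mathbf 1$ and $\xi=(1-\gamma)d_0$, the quantity $\xi^\top\Omega_{c,\Phi}\xi$ is the coverage coefficient of Amortila et al. (2026). Theorem 1 says that a single reweighting caps it at $\|w\|^2_{d_\mu}$ for all features at once. This is consistent with the lower bounds of Foster et al. (2022) and Jia et al. (2024), because the priority carries information about the MDP.

### Estimating the Whole Value Function

For a weighting $\nu>0$, let $\lambda_\nu$ be the largest eigenvalue of $D_\nu\Omega$. It is the smallest constant with $\Omega\preceq\lambda_\nu D_\nu^{-1}$.

**Theorem 3.** *For every $\nu>0$ there is an interest with $\xi/y\ge\nu/\lambda_\nu$. For $c=c_\xi$ and every $\Phi$,*
$$\Omega_{c,\Phi}\preceq\lambda_\nu D_\nu^{-1},\qquad \operatorname{tr}(D_\nu\Omega_{c,\Phi})\le k\lambda_\nu .$$

In other words, any diagonal bound on the covariance of the table can be passed on to all feature maps by one priority. The trace is the mean of the limit law of $N\|\hat V-V^\pi\|_\nu^2$. A standard least favorable submodel shows that these constants are the best possible.

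**Proposition 3.** *Fix the dynamics, the policies, $\sigma$, and $x\ne0$. There are reward distributions indexed by $\theta\in\mathbb R$, with $V^\pi=\theta\,\Omega x$ and noise level tending to $\sigma$ as $\theta\to0$, such that for every estimator $\hat V$ and every $\epsilon>0$,*
$$\liminf_{N\to\infty}\ \sup_{|\theta|\le\epsilon}N\,\mathbb E_\theta\big(x^\top(\hat V-V^\pi)\big)^2\ge x^\top\Omega x .$$

Taking $x=\xi$ shows that no estimator improves on $v_\xi$ for all features, even when $k=1$. Taking $x$ to maximize $x^\top\Omega x/\|x\|^2_{1/\nu}$ and applying Cauchy–Schwarz shows the same for $\lambda_\nu$.

One may hope for a priority that also ignores the interest. The worst-case price of this is linear in the number of states.

**Proposition 4.** *In every problem, some priority satisfies $\xi^\top\Omega_{c,\Phi}\xi\le n\,\xi^\top\Omega\xi$ for all $\xi\ge0$ and all $\Phi$. Conversely, let $n\ge2$ and $\gamma\in(0,1)$. There is an $n$-state problem in which every priority admits a one-column $\Phi$ such that either $A=0$ or, at some state $s$,*
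$$\Omega_{c,\Phi}(s,s)\ge\tfrac1{16}\gamma^2(1-\gamma)^2(n-1)\,\Omega(s,s).$$

### Approximately Correct Features

When the features are not correct, the bias is controlled by the variance that they save.

**Proposition 5.** *Let $c=c_\xi$, let $\bar V$ be the fixed point of the expected update (1), and let $\epsilon:=\min_\theta\|V^\pi-\Phi\theta\|_{cd_\mu}$. Then*
$$\big(\xi^\top(\bar V-V^\pi)\big)^2\le\big(v_\xi-\xi^\top\Omega_{c,\Phi}\xi\big)\,\epsilon^2 .$$

Hence the squared bias plus $\xi^\top\Omega_{c,\Phi}\xi/N$ is at most $v_\xi\max\{\epsilon^2,1/N\}$.

## Learning from Finitely Many Samples

### The Online Rule

Apply (1) once to each transition, with $c=c_\xi$, a constant step size and a deterministic initial point $\theta_0$. Let $\bar\theta$ be the average of $\theta_1,\dots,\theta_N$. Put $R:=\|\theta_0-\theta^*\|$ and
$$K^2:=\max_s\frac{\max\big\{\|\phi(s)\|^2,\ \mathbb E[\rho^2\|\phi(s)-\gamma\phi(s')\|^2\,|\,s]\big\}}{\sigma^2(s)} .$$

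**Theorem 4.** *If the features are correct and $0<\alpha<1/K^2$, then for every $N\ge1$,*
$$\mathbb E\big(\xi^\top(\Phi\bar\theta-V^\pi)\big)^2\le\max\left\{\Big(\frac{1+KR}{1-K\sqrt\alpha}\Big)^2,\ \frac{R^2}\alpha\right\}\frac{v_\xi}N .$$

The choice $\alpha=1/(4K^2)$ gives the factor $4(1+KR)^2$. With a warm start and $\alpha=R^2$, the factor tends to 1 as $KR\to0$. There is no burn-in, and no dependence on the conditioning of $A$ or on the largest state ratio. The dimension enters only through the norms in $K$ and $R$.

The proof adapts the energy argument of Hassibi, Sayed, and Kailath (1996). The bound is an off-policy TD counterpart of the least-squares bound of Bach and Moulines (2013).

### Approximate Priorities

By Proposition 1, consistent estimates of $w$ and $y$ lose nothing asymptotically. It is also safe to solve their Bellman equations only as inequalities.

**Corollary 1.** *Suppose that $\tilde w,\tilde y>0$ satisfy $L^\top(d_\mu\tilde w)\ge\xi$ and $L\tilde y\ge\sigma^2\tilde w$. Then $c=\tilde w/\tilde y$ satisfies Theorem 1(a), and $\xi^\top\Omega_{c,\Phi}\xi\le\xi^\top\tilde y$ for every $\Phi$.*

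In particular, an upper bound on $\sigma$ can stand in for $\sigma$. The covariate shift is the case where $\tilde y$ is the constant $\|\sigma^2w\|_\infty/(1-\gamma)$. For $\xi=(1-\gamma)d_\mu$ this gives the bound $\|\sigma^2w\|_\infty$, whose order is attained in Proposition 2. The largest ratio is thus the price of replacing $y$ by a constant.

### Selecting the Priority from Data

Lemma 1(i) implies an inequality that can be tested on single transitions. We can use it to select a priority without estimating $w$ or $y$. Kolter (2011) similarly selects weights under a constraint that ensures stability. Our constraint also controls the variance.

Let $\mathcal F\subset\mathbb R^n$ be a compact convex class containing $V^\pi$, let $\mathcal H:=\mathcal F-\mathcal F$, and let $\mathcal C\subset[0,1]^n$ be a compact class of candidate priorities. A *$c$-fixed point* is a $\hat V\in\mathcal F$ that minimizes $\sum_ic(s_i)\rho_i(r_i+\gamma\hat V(s_i')-V(s_i))^2$ over $V\in\mathcal F$. One exists by Kakutani's theorem.

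Assume bounded rewards, in units such that $|\rho\delta|\le1$ and $2\rho_{\max}\|f\|_\infty\le1$ on $\mathcal H$. Let $M$ be the product of the sup-norm covering numbers of $\mathcal C$ and $2\rho_{\max}\mathcal H$ at radius $1/N$, with centers in the sets. For $\eta\in(0,1)$, put $\ell:=\log(2M/\eta)$.

Let the loss $Q$ be a known positive semidefinite quadratic form. Call $(c,t)\in\mathcal C\times[0,\infty)$ *certified* if, for all $f\in\mathcal H$,
$$\frac1N\sum_{i=1}^N\Big[2c(s_i)f(s_i)\rho_i\big(f(s_i)-\gamma f(s_i')\big)-\tfrac12c(s_i)^2f(s_i)^2\Big]+\frac{11\ell+6}N\ \ge\ t\,Q(f).\tag{5}$$
These constraints are convex in $(c,t)$ and involve no rewards.

**Theorem 5.** *(a) With probability at least $1-\eta/2$, every certified pair $(c,t)$ and every $c$-fixed point satisfy $t\,Q(\hat V-V^\pi)\le(15\ell+9)/N$.*

*(b) Let $\tilde w,\tilde y$ satisfy the conditions of Corollary 1 with $\sigma$ replaced by $\mathbf 1$. Suppose that $\tilde w/\tilde y\in\mathcal C$ and $Q\le\lambda\|\cdot\|^2_{\xi/\tilde y}$ for some $\lambda>0$. Then $(\tilde w/\tilde y,1/\lambda)$ is certified with probability at least $1-\eta/2$.*

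Choose the certified pair with the largest $t$. Suppose that $\mathcal C$ contains the priority of Definition 1 or of Theorem 3, computed with $\sigma=\mathbf 1$. Taking $Q(f)=(\xi^\top f)^2$ or $Q(f)=\|f\|_\nu^2$, respectively, we get with probability at least $1-\eta$
$$\big(\xi^\top(\hat V-V^\pi)\big)^2\le\|w\|^2_{d_\mu}\frac{15\ell+9}N,\qquad\text{or}\qquad \|\hat V-V^\pi\|^2_\nu\le\sup_{g\neq0}\frac{\|L^{-1}g\|_\nu^2}{\|g\|^2_{d_\mu}}\cdot\frac{15\ell+9}N .$$

For $\hat\gamma>\gamma^2$ one has $\|\gamma P_\pi\|_{\hat d_\pi}\le\gamma/\sqrt{\hat\gamma}$ (Hallak et al. 2016). With $\nu=\hat d_\pi$, the supremum is therefore at most $\|\hat d_\pi/d_\mu\|_\infty/(1-\gamma/\sqrt{\hat\gamma})^2$. Up to a constant, this is the coverage and horizon factor in the bound of van der Laan and Kallus (2025).

Our factor can be much smaller. In the problems of Proposition 2 it is at most $(1+o(1))\|\hat d_\pi/d_\mu\|_\infty$, with no horizon term. For $\nu=d_\mu$, and for the policy value, it stays bounded while the largest ratio diverges. Their theorem also covers finitely many iterations and misspecified classes, which Theorem 5 does not.

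## Conclusion

Requiring that correct features never lose to a table determines the replay priority. The result is the covariate shift divided by its own variance-weighted value. This priority is stable for all features, and for the policy value it replaces the largest ratio by a second moment.

The guarantees have limits. The priority depends on the quantity being estimated, and Proposition 4 shows that it must. It is optimal in the worst case over features, though not for each feature map, and its contraction factor may be closer to 1 than that of the covariate shift. We have not analyzed the cost of solving (5) or the joint online learning of $w$, $y$ and $\theta$, and we report no experiments. Since $y$ is a single extra prediction, a natural next step is to try it in an agent that already learns the ratio.

## Supplementary Material

**Proof of Proposition 1.** Let $\hat c\to c$ in probability, and let $\hat A$ be the empirical version of $A$ with weights $\hat c$. Then $\hat A\to A$ in probability. When $\hat A$ is invertible,
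$$\sqrt N(\hat\theta-\theta^*)=\hat A^{-1}\Phi^\top D_{\hat c}X_N,\qquad X_N(s):=N^{-1/2}\sum_{i:\,s_i=s}\rho_i\delta_i .$$
The vector $X_N$ converges in law to $\mathcal N(0,D_{\sigma^2d_\mu})$. Slutsky's lemma gives the claim. ∎

**Proof of Proposition 2.** Let the action be the next state. At every state take
$$\mu=\Big(\tfrac{1-\varepsilon^2}2,\tfrac{1-\varepsilon^2}2,\varepsilon^2\Big),\qquad \pi=\Big(\tfrac{1-\varepsilon}2,\tfrac{1-\varepsilon}2,\varepsilon\Big),$$
and let the rewards be independent standard Gaussians. Then $V^\pi=0$, $d_\mu=\mu$, $\hat d_\pi=(1-\hat\gamma)\mu+\hat\gamma\pi$, and $\sigma^2=\sum_s\pi(s)^2/\mu(s)\in[1,2]$.

We have $L^{-\top}x=x+\frac\gamma{1-\gamma}(\mathbf 1^\top x)\pi$. Hence $x^\top\Omega x=\sigma^2\|L^{-\top}x\|^2_{1/\mu}$ is bounded for $x=\mu$ and for $x=(1,-1,0)$. Under the priority $\hat d_\pi/\mu$, the third state alone contributes at least $\hat\gamma^2f_x(3)^2$ to the variance in (3).

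Let $\varphi=(1,0,\varepsilon^{-1/2})$. Its means under $\mu$, $\pi$ and $\hat d_\pi$ tend to $\frac12$, and $\|\varphi\|^2_{\hat d_\pi}\to\frac12+\hat\gamma$. For $\Phi=\varphi$ we get $A\to\frac12+\hat\gamma-\frac\gamma4>0$. So for $x=\mu$, the value $f_x(3)=(\mu^\top\varphi/A)\,\varepsilon^{-1/2}$ has order $\varepsilon^{-1/2}$.

For $\Phi=(\mathbf 1,\varphi)$ and $x=(1,-1,0)$,
$$A\to\begin{pmatrix}1-\gamma&\frac{1-\gamma}2\\ \frac{1-\gamma}2&\frac12+\hat\gamma-\frac\gamma4\end{pmatrix},\qquad A^{-\top}\Phi^\top x\to\frac1{\frac14+\hat\gamma}\begin{pmatrix}-\frac12\\1\end{pmatrix}.$$
Again $f_x(3)$ has order $\varepsilon^{-1/2}$. ∎

**Proof of Lemma 1.** Put $u:=d_\mu w$, so that $cd_\mu=u/y$. By (4), $\gamma P_\pi y=y-\sigma^2w$ and $\gamma P_\pi^\top u=u-\xi$. The row sums of $F$ are therefore $uy-u\sigma^2w$, and its column sums are $uy-\xi y$. Writing $f=yh$ and $g=yj$,
$$\mathcal B(f,g)=\sum_s(uyhj)(s)-\sum_{s,s'}F(s,s')h(s)j(s').$$

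For (i), set $j=h$ and use $-2h(s)h(s')=(h(s)-h(s'))^2-h(s)^2-h(s')^2$. This gives
$$2\mathcal B(f,f)=\sum_s(u\sigma^2w+\xi y)(s)\,h(s)^2+\sum_{s,s'}F(s,s')(h(s)-h(s'))^2 .$$
It remains to note that $u\sigma^2wh^2=d_\mu\sigma^2c^2f^2$ and $\xi yh^2=(\xi/y)f^2$.

For (ii), the column sums give
$$\mathcal B(f,g)=\sum_{s'}(\xi yhj)(s')+\sum_{s,s'}F(s,s')\big(h(s')-h(s)\big)j(s').$$
By Cauchy–Schwarz, the square of this is at most $\mathcal E(f)\sum_{s'}(uyj^2)(s')=\mathcal E(f)\|g\|^2_{cd_\mu}$.

For (iii), $\mathcal B(y,g)=u^\top Lg=\xi^\top g$. Subtracting $y$ from $f$ subtracts a constant from $h$, which leaves the second term of $\mathcal E$ unchanged. Expanding $\|f-y\|^2_{\xi/y}$ finishes the proof. ∎

**Proof of Theorem 1.** (a) Positive definiteness follows from Lemma 1(i), since $\sigma c>0$. Let $\beta:=1-\min_s(\sigma^2c)(s)<1$, so that $\gamma P_\pi y\le\beta y$. By Cauchy–Schwarz, $(\gamma P_\pi f)^2\le(\gamma P_\pi y)\,\gamma P_\pi(f^2/y)$. Hence
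$$\|\gamma P_\pi f\|^2_{cd_\mu}\le\beta\,u^\top\gamma P_\pi(f^2/y)=\beta\,(u-\xi)^\top(f^2/y)\le\beta\|f\|^2_{cd_\mu}.$$
The projection is nonexpansive, so the composition is a contraction.

(b) By (3), $\mathcal B(f_x,f_x)=x^\top f_x$. Lemma 1(i) and (iii) then give
$$x^\top\Omega_{c,\Phi}x=2x^\top f_x-\mathcal E(f_x),\qquad \xi^\top\Omega_{c,\Phi}\xi=v_\xi-\mathcal E(f_\xi-y).\tag{6}$$
This proves the inequality. If $y$ lies in the span, then $f_\xi=y$ by (3) and Lemma 1(iii), so equality holds. Conversely, if $\mathcal E(f_\xi-y)=0$, then Lemma 1(ii) gives $\mathcal B(f_\xi-y,g)=0$ for all $g\in\mathbb R^n$. Since $D_{cd_\mu}L$ is invertible, $y=f_\xi$ lies in the span.

(c) By (6), $x^\top\Omega_{c,\Phi}x\le2x^\top f_x-\|f_x\|^2_{\xi/y}\le\|x\|^2_{y/\xi}$. ∎

**Proof of Theorem 2.** For the single feature $f$, the variance is
$$G(f)=\frac{(\xi^\top f)^2\,\|\sigma cf\|^2_{d_\mu}}{\mathcal B(f,f)^2}.$$
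Let $f_0:=w/c>0$. Then $\mathcal B(f_0,g)=\xi^\top g$ for all $g$. In particular $\mathcal B(f_0,f_0)=\xi^\top f_0>0$ and $G(f_0)=v_\xi$. So $G$ is smooth near $f_0$, and by hypothesis it has a maximum there.

The derivative of $\frac12\log G$ at $f_0$ in a direction $g$ is
$$\frac{\xi^\top g}{\xi^\top f_0}+\frac{g^\top D_{cd_\mu}(\sigma^2w)}{v_\xi}-\frac{\xi^\top g+g^\top D_{cd_\mu}Lf_0}{\xi^\top f_0}=g^\top D_{cd_\mu}\Big(\frac{\sigma^2w}{v_\xi}-\frac{Lf_0}{\xi^\top f_0}\Big).$$
This vanishes for every $g$, so $Lf_0$ is a multiple of $\sigma^2w$. Thus $f_0$ is a multiple of $y$, and $c=w/f_0$ is a multiple of $c_\xi$. ∎

**Proof of Theorem 3.** The matrix $S:=D_\nu^{1/2}\Omega D_\nu^{1/2}$ is symmetric with nonnegative entries. After reordering the states, it is block diagonal with irreducible blocks. Concatenating their Perron vectors gives $z>0$ with $Sz\le\lambda_\nu z$.

Put $\xi:=\sqrt\nu\,z$. Then $y=\Omega\xi=(Sz)/\sqrt\nu\le\lambda_\nu z/\sqrt\nu$, so $\xi/y\ge\nu/\lambda_\nu$. Theorem 1(c) gives the matrix bound. The trace bound follows because $\Omega_{c,\Phi}$ has rank $k$. ∎

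**Proof of Proposition 3.** Let $w:=(L^{-\top}x)/d_\mu$, $v:=x^\top\Omega x$ and $m(s):=\mathbb E[\rho^2|s]$. Given $(s,a)$, let the reward be independent of $s'$ and Gaussian, with mean $\theta\rho\,(\sigma^2w/m)(s)$ and variance $(\sigma^2/m)(s)$.

Then $r_\pi=\theta\sigma^2w$, so $V^\pi=\theta\Omega x$ and $x^\top V^\pi=\theta v$. The noise level is continuous in $\theta$ and equals $\sigma$ at $\theta=0$. The Fisher information of one transition is $\mathbb E[\rho^2\sigma^2w^2/m]=v$ for every $\theta$.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes squared error of any estimator of $\theta$ from below by $1/(Nv+I_0)$, where $I_0$ is the Fisher information of the prior. The squared-cosine prior on $[-\epsilon,\epsilon]$ has $I_0<10/\epsilon^2$. The maximal risk for $\theta v$ is therefore at least $v^2/(Nv+10/\epsilon^2)$. ∎

**Proof of Proposition 4.** Apply Theorem 3 with $\nu(s)=1/\Omega(s,s)$. Then $\lambda_\nu\le\operatorname{tr}(D_\nu\Omega)=n$. For $\xi\ge0$ we have $\xi^\top D_\nu^{-1}\xi\le\xi^\top\Omega\xi$, because $\Omega$ has nonnegative entries. This proves the first claim.

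For the second, let the action be the next state, let $\mu$ be uniform, and let $\pi$ always choose state $1$. Take independent standard Gaussian rewards, so that $\sigma$ is constant. The rows of $L^{-1}$ sum to $1/(1-\gamma)$, so $\Omega(s,s)\le n\sigma^2/(1-\gamma)^2$.

Fix $c$ and write $m:=cd_\mu$. The form $\mathcal B(f,f)$ is positive at the indicator of state 1. So either it vanishes at some $f\ne0$, which gives $A=0$, or it is positive definite.

In the latter case, evaluate it at the vector equal to $2/\gamma$ at state 1 and to $1$ elsewhere. This gives $\sum_{s\ne1}m(s)<4m(1)/\gamma^2$. Some $s\neq1$ therefore has $m(1)/m(s)>\gamma^2(n-1)/4$. Take the feature equal to $1$ at $s$, to $\sqrt{m(s)/m(1)}$ at state 1, and to zero elsewhere. Then $0<A\le2m(s)$ and $\Gamma\ge n\sigma^2m(1)m(s)$, so
$$\Omega_{c,\Phi}(s,s)=\Gamma/A^2\ge n\sigma^2\gamma^2(n-1)/16.\qquad∎$$

**Proof of Proposition 5.** We have $\bar V=\Phi A^{-1}\Phi^\top D_{cd_\mu}LV^\pi$, so $\xi^\top\bar V=\mathcal B(f_\xi,V^\pi)$. By Lemma 1(iii) and (3),
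$$\xi^\top(\bar V-V^\pi)=\mathcal B(f_\xi-y,V^\pi)=\mathcal B(f_\xi-y,V^\pi-\Phi\theta)$$
for every $\theta$. Apply Lemma 1(ii) and (6). ∎

**Proof of Theorem 4.** Let $T:=I-\alpha A$, $b:=\Phi^\top\xi$, and $\sqrt\kappa:=(1+KR)/(1-K\sqrt\alpha)$.

*Two energy inequalities.* Since $c\le1/\sigma^2$, we have $\|\Phi\theta\|^2_{cd_\mu}\le K^2\|\theta\|^2\le\|\theta\|^2/\alpha$. Lemma 1(ii) then gives
$$\alpha\|\Phi^\top L^\top D_{cd_\mu}g\|^2\le\mathcal E(g)\quad\text{for all } g\in\mathbb R^n .$$
For $p\in\mathbb R^k$ let $f=\Phi p$. Taking $g=f$ and $g=f-y$ yields $\alpha\|A^\top p\|^2\le\mathcal E(f)$ and $\alpha\|A^\top p-b\|^2\le\mathcal E(f-y)$. Expanding the squares and using Lemma 1(i) and (iii),
$$\|T^\top p\|^2\le\|p\|^2-2\alpha\mathcal B(f,f)+\alpha\mathcal E(f)=\|p\|^2-\alpha\,p^\top\Gamma p,\tag{7}$$
$$\|T^\top p+\alpha b\|^2\le\|p\|^2+2\alpha\big(\xi^\top f-\mathcal B(f,f)\big)+\alpha\mathcal E(f-y)=\|p\|^2+\alpha(v_\xi-p^\top\Gamma p).\tag{8}$$

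*The noise.* Let $z_t:=\theta_t-\theta^*$ and $\psi_t:=\phi(s_t)-\gamma\phi(s'_t)$. Then $z_{t+1}=Tz_t+\alpha\zeta_t$, where $\zeta_t$ is the vector $c(s_t)\rho_t(\delta_t-\psi_t^\top z_t)\phi(s_t)$ minus its conditional mean given the past. By (7), $\|\mathbb Ez_t\|\le R$.

We show by induction that $\operatorname{Cov}(z_t)\preceq\alpha\kappa I$ and $\mathbb E\zeta_t\zeta_t^\top\preceq\kappa\Gamma$. The first bound holds at $t=0$. If it holds at $t$, then $\mathbb Ez_tz_t^\top\preceq(R^2+\alpha\kappa)I$. Since $z_t$ is independent of transition $t$, Minkowski's inequality gives
$$\mathbb E\big[\rho_t^2(\delta_t-\psi_t^\top z_t)^2\,\big|\,s_t=s\big]^{1/2}\le\sigma(s)\big(1+KR+K\sqrt{\alpha\kappa}\big)=\sigma(s)\sqrt\kappa .$$
Centering only decreases second moments, so $\mathbb E\zeta_t\zeta_t^\top\preceq\kappa\Gamma$. By (7), $\operatorname{Cov}(z_{t+1})\preceq\alpha\kappa(TT^\top+\alpha\Gamma)\preceq\alpha\kappa I$.

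*The average.* Define $p_0=0$ and $p_{m+1}=T^\top p_m+\alpha b$. Unrolling the recursion for $z_t$,
$$\sum_{t=1}^Nb^\top z_t=\frac{p_N^\top Tz_0}\alpha+\sum_{t=0}^{N-1}p_{N-t}^\top\zeta_t .$$
The $\zeta_t$ are martingale differences, so the second moment of this sum is at most
$$\max\Big\{\frac{R^2}\alpha,\kappa\Big\}\Big(\frac{\|T^\top p_N\|^2}\alpha+\sum_{m=1}^Np_m^\top\Gamma p_m\Big).$$
By (7), the last factor is at most $\|p_N\|^2/\alpha+\sum_{m=0}^{N-1}p_m^\top\Gamma p_m$. Summing (8) over $p_0,\dots,p_{N-1}$ bounds this by $Nv_\xi$. Divide by $N^2$. ∎

**Proof of Corollary 1.** The pair $(\tilde w,\tilde y)$ solves (4) exactly for the interest $L^\top(d_\mu\tilde w)\ge\xi$ and the noise variance $(L\tilde y)/\tilde w\ge\sigma^2$. Lemma 1 and Theorem 1(a) use only (4), so they apply. In particular,
$$2\mathcal B(f,f)\ge\|\sigma cf\|^2_{d_\mu}+\|f\|^2_{\xi/\tilde y}.\tag{9}$$
By (3), $\xi^\top\Omega_{c,\Phi}\xi\le2\xi^\top f_\xi-\|f_\xi\|^2_{\xi/\tilde y}\le\xi^\top\tilde y$. ∎

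**Proof of Theorem 5.** For $c\in\mathcal C$, $f\in\mathcal H$ and one transition, put
$$g:=c(s)f(s),\quad \Delta:=\rho\big(f(s)-\gamma f(s')\big),\quad Z:=2g\Delta-\tfrac12g^2,\quad W:=-2g\rho\delta-\tfrac12g^2 .$$
Bars denote sample means, so the average in (5) is $\bar Z$. Since $\rho_{\max}\ge1$, we have $|g|\le\frac12$ and $|\Delta|\le1$. Moving $(c,f)$ to the nearest centers changes $g$ and $\Delta$ by at most $1/N$ each. It therefore changes $Z$ by at most $3.5/N$ and $W$ by at most $2.5/N$.

(a) Given $s$, the variable $\rho\delta$ is centered and lies in $[-1,1]$. Hoeffding's lemma gives $\mathbb Ee^{W/4}\le1$, so $\Pr(\bar W>4\ell/N)\le e^{-\ell}$. By a union bound over the centers, with probability at least $1-\eta/2$ we have $\bar W\le(4\ell+3)/N$ for all $(c,f)$.

Let $\hat V$ be a $c$-fixed point and take $f=V^\pi-\hat V$. The TD error of $\hat V$, multiplied by $\rho$, equals $\rho\delta+\Delta$. First-order optimality in the direction of $V^\pi$ says that the sample mean of $g(\rho\delta+\Delta)$ is at most zero. This is the statement $\bar Z\le\bar W$. If $(c,t)$ is certified, (5) now gives $tQ(f)\le(15\ell+9)/N$.

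(b) Let $c=\tilde w/\tilde y$. Inequality (9) with $\sigma=\mathbf 1$ gives $2\mathcal B(f,f)\ge\mathbb Eg^2+Q(f)/\lambda$. Since $\mathbb E[g\Delta]=\mathcal B(f,f)$, we obtain $\mathbb EZ\ge\frac12\mathbb Eg^2+Q(f)/\lambda$.

Also $|Z|\le\frac94|g|$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, together with $\frac{81}{16\cdot11}<\frac12$,
$$\mathbb Ee^{-Z/11}\le\exp\big(-Q(f)/(11\lambda)\big).$$
With probability at least $1-\eta/2$, every center $f$ therefore satisfies $\bar Z\ge Q(f)/\lambda-11\ell/N$.

Finally, $Q(f)/\lambda\le2\mathcal B(f,f)\le4\|f\|^2_\infty$ on all of $\mathbb R^n$. So the seminorm $\sqrt{Q/\lambda}$ is at most 1 on $\mathcal H$, and it changes by at most $1/N$ on moving to a center. Hence $Q/\lambda$ changes by at most $2/N$. The total discretization error is at most $5.5/N$, so (5) holds with $t=1/\lambda$. ∎
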